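# Counting Routes: Tight Worst-Case Stationarity Rates for High-Dimensional Top-K Mixture-of-Experts Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent analysis bounds the mean squared gradient in top-$K$ Mixture-of-Experts (MoE) training by $O((1+M/K)/\sqrt T)$, provided that the loss changes caused by re-routing are summable along the run. We determine the best possible guarantee without this proviso. We consider $N$ layers of $M$ experts with $K<M$, weight decay, and at least $C\log T$ parameters. The expected backpropagated gradient is assumed Lipschitz, so that stationary points exist.

If every fixed route has a well-conditioned, strongly convex loss with normalized gradients, the minimax squared gradient after $T$ queries is
$$\Theta\!\left(\frac{\log P}{\log P+\log T}\right),\qquad P=\binom MK^{N},$$
where $P$ counts the routes. If the model is instead smooth and bounded with unit constants, it is $\Theta(\theta^2)$ for $T\ge\theta^{-4}$, where $\theta=\min\{1,N(1-K/M)\}$. Both lower bounds hold with perfectly balanced experts, against every randomized algorithm with exact local access to the model. Dense routing has a polynomial rate in both classes.

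## 1. Introduction

An MoE layer saves computation by sending each token to only $K$ of its $M$ experts (Shazeer et al., 2017). The source paper [Src] asks how this affects the convergence of SGD in multi-layer models. It obtains the bound $O((1+M/K)/\sqrt T)$ and derives from it a compute-optimal $K^*$.

That bound contains a constant $\tilde\delta$ controlling the accumulated *routing-induced discrepancy*, which is the change in loss caused by tokens switching experts. Finiteness of $\tilde\delta$ is a condition on the training run. This leaves open what follows from conditions on the model, and whether another optimizer could do better.

We answer both questions up to absolute constants. Throughout, the model has weight decay, a Lipschitz expected backpropagated gradient, and $d\ge C\log T$ parameters. Error means the expected squared norm of that gradient.

- **Strongly convex routes (Assumption 1).** For $K<M$, the minimax error is $\Theta(\log P/(\log P+\log T))$. No algorithm has a dimension-free polynomial rate, although each route is easy to optimize on its own. Restarting SGD with uniformly random routes attains the optimal rate.

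- **Smooth bounded models (Assumption 2).** For $K<M$, SGD reaches error $O(\theta^2)$ in $\theta^{-4}$ steps. In the worst case, every algorithm needs $e^{\Omega(d)}$ queries to reach a small constant multiple of $\theta^2$. Thus the factor $N(1-K/M)$ in [Src, Corollary 1] sets the limit of efficiently attainable accuracy.

- **Fixed computational budget.** In both classes, $K=M$ is the unique minimax-optimal choice once the budget is large enough.

These are worst-case results. In the hard instances, a trainable nonlinear feature map feeds fixed linear gates and experts.

## 2. Related Works

Convergence guarantees for MoE have used clustered data (Chen et al., 2022), a frozen router (Fu et al., 2026), or the trajectory condition of [Src]. Tran Huu et al. (2026) study the geometry of routing discontinuities. These results do not give lower bounds against all training algorithms. For smooth objectives, the tight lower bounds for stationarity are polynomial (Carmon et al., 2020; Arjevani et al., 2023).

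Exponential query bounds are known for Brouwer fixed points (Hirsch et al., 1989), including at constant Euclidean accuracy (Rubinstein, 2016), and for min-max problems (Bernasconi et al., 2026). The closest result is the $2^{\Omega(d)}$ bound of Anagnostides et al. (2026) for performative stability with a strongly convex loss. Their data point may be any vector in $\mathbb R^d$ determined by the parameters, whereas a router only selects among $P$ fixed losses per token. Theorem 1 shows that this restriction changes the answer: the complexity becomes dimension-free, with exponent proportional to $\log P$.

Our proofs borrow several ideas.

- The path surrounded by a reversing shell is from Hirsch et al. (1989); see also Lin and Sternfeld (1985).
- Hiding a chain in random directions follows Carmon et al. (2020).
- Damping a fixed-point map follows Anagnostides et al. (2026).
- Guessing a small sample follows Lipton et al. (2003).
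- Selecting the best-correlated Gaussian vectors is classical random-codebook quantization.
- The two SGD estimates are standard (Nemirovski et al., 2009; Ajalloeian and Stich, 2020).

The new steps are a hard map assembled from only six gradients, and two realizations of it by top-$K$ layers that are optimal in $N$, $M$ and $K$.

## 3. Problem Formulation

### 3.1. Forward Computation

Let $w\in\mathbb R^d$ be the trainable parameters and $x\sim\mathcal D$ a token. A *route* $A=(A_1,\dots,A_N)$ specifies a $K$-subset of $[M]$ in each layer, so there are $P=\binom MK^N$ routes. Layer $n$ computes scores $g_{n,m}$ and expert outputs $E_{n,m}$, which depend on $w$, $x$ and $A_1,\dots,A_{n-1}$. It returns
$$y_n=\sum_{m\in A_n}\pi_{n,m}E_{n,m},\qquad \pi_{n,m}=\frac{e^{g_{n,m}}}{\sum_{m'\in A_n}e^{g_{n,m'}}}.$$
The resulting loss $\ell(w,x,A)$ is $C^2$ in $w$. With weight decay $\lambda>0$, put
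$$f(w,x,A)=\ell(w,x,A)+\tfrac\lambda2\|w\|^2.$$

The top-$K$ route $A(w,x)$ takes the $K$ largest scores layer by layer, with a fixed rule for ties. Backpropagation holds this route fixed, so its mean is
$$V(w)=\mathbb E_x\big[\nabla_wf(w,x,A)\big|_{A=A(w,x)}\big].$$
On a finite dataset, $V$ is the gradient of the training loss away from ties. It is the quantity bounded in [Src]. For continuous $\mathcal D$, it is the large-data limit of that quantity, and it omits the boundary terms in the gradient of the population loss.

Our hard instances are *read-out models*. A shared non-MoE feature map $h(w,x)$ lists all scores and scalar expert outputs, and each gate or expert reads its own coordinates. The layers add their outputs into one further coordinate of the residual stream, which gives $\ell=\sum_ny_n$. This is the model of [Src] with all trainable parameters in the non-MoE block.

### 3.2. Training Algorithms

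A randomized algorithm makes $T$ adaptive queries and returns any point $\hat w$. We use two kinds of query.

- A *token query* returns $\nabla_wf(w,x,A)$ for a fresh token $x$. The algorithm chooses $w$, and either names $A$ or requests the top-$K$ route.
- A *local query* returns the germ at $w$ of every score, expert output and loss, for all tokens and routes. In particular, it returns all their derivatives. The algorithm also knows $\mathcal D$.

One local query simulates a token query. It also simulates an iteration of SGD, Adam or Newton's method at any batch size, including Algorithm 1 of [Src].

For a class of models with given $N,M,K,d$, define
$$\mathrm{Err}_T=\inf_{\text{algorithm}}\ \sup_{\text{model}}\ \mathbb E\|V(\hat w)\|^2 .$$
Our upper bounds use token queries and our lower bounds allow local queries, so the theorems hold for either definition. Taking $\hat w$ to be a random iterate recovers the time-averaged criterion of [Src]. The letters $c,C$ denote positive absolute constants.

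## 4. Convergence Analysis

### 4.1. Motivations

A stationary point must be stationary for the routes that it itself induces. Suppose that the routes at a solution were known and the route losses strongly convex. Then $k$ tokens would locate the solution to squared error $O(1/k)$. Their routes take $k\log P$ bits to describe, so guessing them takes about $P^k$ trials. We show that no algorithm improves on this exponent by more than a constant factor.

*Table 1. Bounds on the squared gradient. The lower bounds require $d\ge C\log T$.*

| Reference | Main hypothesis | $K<M$ | $K=M$ |
|---|---|---|---|
| [Src] | Summable discrepancy along the run | $O((1+M/K)/\sqrt T)$ | $O(1/\sqrt T)$ |
| Theorem 1 | Assumption 1 | $\Theta\big(\log P/(\log P+\log T)\big)$ | $O(1/T)$ |
| Theorem 2 | Assumption 2 | $\Theta(\theta^2)$ for $T\ge\theta^{-4}$ | $O(1/\sqrt T)$ |

### 4.2. Convergence Rate under Sparse Routing

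The following assumptions define two separate classes.

**Assumption 1 (strongly convex routes).** We have $\lambda=1$, and $\frac12I\preceq\nabla^2_wf(w,x,A)\preceq2I$ for all $w,x,A$. Moreover, $\mathbb E_x\sup_{w,A}\|\nabla_w\ell\|^2\le1$, and $V$ is $2$-Lipschitz.

**Assumption 2 (smooth bounded model).** We have $0<\lambda\le1$, and $V$ is $1$-Lipschitz. The following hold for all tokens and routes, also when some layers activate all $M$ experts.

1. The quantities $|\ell|$, $\|\nabla_w\ell\|$ and $\|\nabla_w^2\ell\|$ are at most $1$.
2. The quantities $\|\nabla_wg_{n,m}\|$, $\|E_{n,m}\|$ and $\|D_wE_{n,m}\|$ are at most $1$.
3. With the other layers' active sets fixed, write $\ell=\ell_n(w,y_n)$. Then $\ell_n$ has a $1$-Lipschitz gradient and $\|\partial_y\ell_n\|\le1$.

Item 3 extends Assumption 2 of [Src] to first derivatives. In either class, $w\mapsto w-V(w)/\lambda$ is continuous with values in the ball of radius $1/\lambda$. By Brouwer's theorem, $V$ has a zero in that ball.

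Both lower bounds rest on one lemma.

**Lemma 1.** There are absolute constants $C$ and $C_0\ge1$ with the following property. For $T\ge2$ and $d\ge C\log T$, there is a family of tuples of smooth functions $a_j:\mathbb R^d\to[0,1]$ and $\varphi_j:\mathbb R^d\to\mathbb R$, $j=1,\dots,6$, whose maps
$$S(w)=\sum_{j=1}^6a_j(w)\nabla\varphi_j(w)$$
satisfy the following.

1. $\|S\|\le1$, and $S(w)=0$ for $\|w\|\ge2$. The functions $a_j,\varphi_j,S$ and their first two derivatives have norm at most $C_0$.
2. $S$ has a fixed point near which $S$ is constant and each $a_j$ is identically $0$ or $1$.
3. For every randomized algorithm making $T$ local queries to $(a_j,\varphi_j)_{j\le6}$, some member of the family gives $\|\hat w-S(\hat w)\|>1/40$ with probability at least $1/2$.

*Proof.* See Appendix A.

**Theorem 1.** Let $1\le K<M$, $T\ge2$ and $d\ge C\log T$. Under Assumption 1,
$$c\,\frac{\log P}{\log P+\log T}\ \le\ \mathrm{Err}_T\ \le\ C\,\frac{\log P}{\log P+\log T}.$$
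The upper bound holds in every dimension. For $K=M$, $\mathrm{Err}_T\le512/T$ in every dimension.

*Proof.* See Appendix B.

**Remark 1.** In unrestricted dimension, reaching a small error $\epsilon^2$ takes $P^{\Theta(1/\epsilon^2)}$ queries. For $K\le M/2$ and $T\ge P$, the rate is
$$\Theta\big(NK\log(eM/K)/\log T\big).$$
Remark 2 of [Src] suggests that a large number of expert combinations slows training, and Theorem 1 makes this precise. With the per-token gradient normalized as here, raising $K$ towards $M/2$ worsens the rate.

**Theorem 2.** Let $\theta=\min\{1,N(1-K/M)\}$, $T\ge2$ and $d\ge C\log T$. Under Assumption 2,
$$c\,\theta^2\ \le\ \mathrm{Err}_T\ \le\ \frac{33}{\sqrt T}+648\,\theta^2 .$$
Plain SGD attains the upper bound in every dimension.

*Proof.* See Appendix C.

**Remark 2.** For $K<M$ and large $d$, any guarantee $Z/\sqrt T$ on this class requires $Z\ge c\theta^2e^{cd}$; take $T=\lfloor e^{d/C}\rfloor$. Appendix C also proves the lower bound on a dataset of $O(M)$ tokens. There $V$ is discontinuous, but the training loss has a strict local minimum with locally constant routing.

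**Remark 3.** Both hard families satisfy Assumptions 2–5 of [Src]:

- The loss is $1$-Lipschitz in each layer's output.
- The Hessians have norm at most $2$.
- The stochastic gradient is unbiased for $V$, with second moment at most $\|V\|^2+1$.

At every $w$, each expert receives exactly a $K/M$ fraction of the tokens. The second family also has bounded expert outputs. Hence the trajectory conditions in [Src, Theorem 2 and Corollary 2] cannot be dropped, whichever optimizer is used.

### 4.3. Performance-Cost Trade-off

As in [Src], let a token cost $r_0(K)=r_s+Nr_g+KNr_e$ FLOPs, where $r_s,r_g,r_e$ are the costs of the shared components, a gate and an expert. A budget $R$ buys $T_K=\lfloor R/r_0(K)\rfloor$ token queries.

**Corollary 1.** Let $d\ge C\log T_1$. Then $K=M$ has strictly smaller minimax error than every $K<M$ in each of the following cases:

- under Assumption 1, if $T_M\ge C$;
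- under Assumption 2, if $T_M\ge C\max\{1,M/N\}^4$.

*Proof.* See Appendix D.

**Remark 4.** The experiments of [Src] favor small $K$. By Corollary 1, explaining this at large budgets in high dimension requires more than smoothness, bounded noise and balanced loads.

## 5. Conclusion

We found the minimax stationarity rate of high-dimensional top-$K$ training in two model classes. With strongly convex routes, it is logarithmic in $T$ and governed by the number of routes. For smooth bounded models, it stays at order $\theta^2$ for exponentially many queries. Our hard feature maps are adversarial, and the criterion is the backpropagated gradient rather than the loss. It remains open which properties of practical feature maps restore a polynomial rate.

## A. Proof of Lemma 1

**The path.** Put $\varepsilon=1/40$, $L=5T+1$ and $v_0=0$. Call unit vectors $v_1,\dots,v_L$ *admissible* if $|\langle v_i,v_{i'}\rangle|\le1/100$ for $i\ne i'$. The family is indexed by admissible sequences. We use the following separation fact.

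> **(Sep)** Let $I\subseteq\{1,\dots,L\}$ with $1\le|I|\le6$. If $\langle w,v_i\rangle\le1/100$ for all $i\in I$, then $w$ is at distance more than $1/3$ from $\operatorname{conv}\{v_i:i\in I\}$. This applies in particular to every $w\in\operatorname{conv}\{v_i:0\le i\le L,\ i\notin I\}$.

To see this, put $z=\sum_{i\in I}v_i$. Then $\|z\|^2\le6.3$ and $\langle w,z\rangle\le0.06$, while $\langle y,z\rangle\ge0.95$ for $y\in\operatorname{conv}\{v_i:i\in I\}$. Finally, $0.89/\sqrt{6.3}>1/3$.

Let $e_i=[v_i,v_{i+1}]$ for $0\le i<L$. Put $\Gamma=\bigcup_ie_i$ and $\rho(w)=\operatorname{dist}(w,\Gamma)$. For $1\le i\le L$, let $H_i$ be the convex hull of the vertices with indices in $[i-3,i+2]\cap[0,L]$. By (Sep), non-adjacent edges are more than $1/3$ apart. So are $H_i$ and $H_{i'}$ when $|i-i'|\ge6$.

**Cutoffs.** For a compact convex set $Q$ and $k\in\{1,2,3,4\}$, there is a smooth function $\chi^k_Q:\mathbb R^d\to[0,1]$ that equals $1$ within distance $k\varepsilon$ of $Q$ and $0$ at distance at least $(k+1)\varepsilon$. Its first two derivatives are bounded by an absolute constant.

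To construct it, note that $\operatorname{dist}(w,Q)^2$ has the $2$-Lipschitz gradient $2(w-\operatorname{proj}_Qw)$. Compose it with a smooth step that falls from $1$ to $0$ between distances $(k+\frac14)\varepsilon$ and $(k+\frac34)\varepsilon$. Then convolve with a fixed smooth density supported in the ball of radius $\varepsilon/4$. Convolution preserves the bounds on the gradient and on its Lipschitz constant.

**The map.** Define
$$\zeta_k=1-\prod_i(1-\chi^k_{e_i}),\qquad \sigma=\frac{\sum_ii\,\chi^3_{e_i}}{\sum_i\chi^3_{e_i}},\qquad p=\sigma-1+3\zeta_1 .$$
Thus $\zeta_k=1$ where $\rho\le k\varepsilon$, and $\zeta_k=0$ where $\rho\ge(k+1)\varepsilon$. The denominator of $\sigma$ is at least $1$ where $\rho\le3\varepsilon$. Call $e_i$ *active* at $w$ if $\chi^3_{e_i}(w)>0$. An active edge is at distance less than $4\varepsilon$ from $w$.

Fix a smooth $\Lambda\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{k\in\mathbb Z}\Lambda(\cdot-k)=1$. Let $\bar k$ denote $k$ clipped to $[0,L]$, and put
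$$\gamma(p)=\sum_{k\in\mathbb Z}\Lambda(p-k)\,v_{\bar k}.$$
Then $\gamma(p)\in e_i$ for $p\in[i,i+1]$. Also, $\gamma(p)=0$ for $p\le0$ and $\gamma(p)=v_L$ for $p\ge L$. Set
$$S=\zeta_2\,\gamma(p)=\sum_{i=1}^Lc_iv_i,\qquad c_i=\zeta_2\sum_{k:\,\bar k=i}\Lambda(p-k),$$
with $S=0$ and $c_i=0$ where $\rho\ge3\varepsilon$. Finally, with sums over $1\le i\le L$, put
$$a_j=\sum_{i\equiv j\ (\mathrm{mod}\ 6)}c_i,\qquad \varphi_j(w)=\sum_{i\equiv j\ (\mathrm{mod}\ 6)}\chi^4_{H_i}(w)\,\langle w,v_i\rangle .$$

Near any point, at most two edges have nonzero cutoffs, and they are consecutive. At most one term of each $\varphi_j$ is nonzero there, since $10\varepsilon<1/3$. Locally, $\sigma$ is an integer plus a ratio $\chi^3_{e_{i+1}}/(\chi^3_{e_i}+\chi^3_{e_{i+1}})$. Item 1 follows from the product and chain rules.

We next check that $S=\sum_ja_j\nabla\varphi_j$. Suppose $c_i(w)>0$, and let $e_k$ be the first active edge. Then $k\le\sigma\le k+1$, so $k-1\le p\le k+3$ and $k-1\le i\le k+3$. Hence $e_k\subseteq H_i$, and $\operatorname{dist}(w,H_i)<4\varepsilon$. It follows that $\nabla\varphi_j(w)=v_i$ for $j\equiv i$. Summing over $i$ gives the identity.

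Near $v_L$, only $e_{L-1}$ is active and $p=L+1$. So $c_L=1$ and $S=v_L$ there, which proves item 2.

**Approximate fixed points.** We claim that
$$\|w-S(w)\|\le\varepsilon\quad\Longrightarrow\quad\|w-v_L\|\le\varepsilon. \tag{1}$$

- Suppose $\varepsilon<\rho\le2\varepsilon$ or $\rho\ge3\varepsilon$. Then $S(w)\in\Gamma$, so $\|w-S(w)\|\ge\rho>\varepsilon$.
- Suppose $2\varepsilon<\rho<3\varepsilon$, and let $e_i$ be the last active edge. Then $p\le i-1$. If $i=0$, then $S(w)=0\in\Gamma$, and we conclude as before. Otherwise $S(w)\in\operatorname{conv}\{v_0,\dots,v_{i-1}\}$, which is more than $1/3$ from $e_i$. Thus $\|w-S(w)\|>\frac13-4\varepsilon>\varepsilon$.
- Suppose $\rho\le\varepsilon$, and let $e_i$ be the first active edge. Then $S(w)=\gamma(p)$ with $p\ge i+2$. If $i\le L-2$, this point lies in the hull of at most two vertices of index at least $i+2$. By (Sep), again $\|w-S(w)\|>\frac13-4\varepsilon$. If $i=L-1$, then $S(w)=v_L$.

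This proves (1).

**Queries.** Say that $w$ *touches* $v_i$ if $\|w\|\le2$ and $\langle w,v_i\rangle>1/100$. Define the *$k$-truncation* of $(a_j,\varphi_j)$ by deleting the cutoffs of all $e_i$ with $i>k$ and of all $H_i$ with $i>k+3$. It depends only on $v_1,\dots,v_{k+5}$.

Suppose $w$ touches no $v_i$ with $i>k$. Then each deleted set is more than $1/3$ from $w$, either by (Sep) or because $\|w\|>2$. So the truncation has the correct germ at $w$.

Now draw $v_1,\dots,v_L$ independently and uniformly from the unit sphere. Simulate the algorithm, answering query $t$ from the $5(t-1)$-truncation. If the simulation becomes undefined, let all its later points be $0$. Let $w^1,\dots,w^T$ be the simulated queries and $w^{T+1}$ the simulated output. Then $w^t$ is independent of every $v_i$ with $i>5(t-1)$.

For a fixed unit vector $u$, the spherical cap bound states that $\Pr(\langle u,v_i\rangle>s)\le e^{-ds^2/2}$ (Ball, 1997, Lemma 2.2). A union bound shows that, with probability at least $1-2L^2e^{-d/80000}$, both of the following hold:

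- the sequence is admissible;
- no $w^t$ touches a $v_i$ with $i>5(t-1)$.

This probability is at least $1/2$ when $d\ge C\log T$. On this event, the simulation agrees with the true run, by induction on $t$. The output does not touch $v_L$, so (1) gives $\|\hat w-S(\hat w)\|>\varepsilon$. Averaging over the sequence yields an admissible one that satisfies item 3. ∎

## B. Proof of Theorem 1

### B.1. Upper bound

Let $V(w^*)=0$ with $\|w^*\|\le1$. First consider SGD from $w^0=0$, with steps $\eta_t=4/(t+16)$, in which each token $x$ is sent along $A(w^*,x)$.

Its mean gradient vanishes at $w^*$ and is $\frac12$-strongly monotone. Its stochastic gradient is $(w-w^*)+(w^*+\nabla\ell)$, whose second moment is at most $2\|w-w^*\|^2+8$. Since $\eta_t\le1/4$, the quantity $D_t=\mathbb E\|w^t-w^*\|^2$ satisfies
$$D_{t+1}\le(1-\eta_t+2\eta_t^2)D_t+8\eta_t^2\le\Big(1-\frac2{t+16}\Big)D_t+\frac{128}{(t+16)^2}.$$
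Induction gives $D_t\le128/(t+16)$. As $V$ is $2$-Lipschitz,
$$\mathbb E\|V(w^k)\|^2\le512/k. \tag{2}$$
For $K=M$ there is only one route, so (2) settles that case.

For $K<M$, let $k=\lfloor\log T/(7\log P)\rfloor$. If $k=0$, return $0$. This suffices because $\|V(0)\|\le1$ and the claimed rate is then at least $1/8$. Otherwise put $J=kP^k$ and proceed as follows.

1. Make $J$ independent runs of $k$ SGD steps from $0$. Use the steps $\eta_t$, fresh tokens, and independent uniformly random routes.
2. Take the $J$ endpoints and $0$ as candidates. At each, estimate $V$ by averaging $(J+1)k$ fresh top-$K$ token gradients.
3. Return the candidate whose estimate has the smallest norm.

This uses at most $5k^3P^{2k}\le P^{7k}\le T$ queries.

Call a run *lucky* if each of its tokens $x$ received the route $A(w^*,x)$. Given the tokens, this has probability exactly $P^{-k}$. Luck is therefore independent of the tokens, and (2) applies to the first lucky run. No run is lucky with probability at most $e^{-k}\le1/k$, and in that case the candidate $0$ has error at most $1$. So the best candidate has expected error at most $513/k$.

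Each estimate has variance at most $1/((J+1)k)$. Hence the largest of the $J+1$ estimation errors has second moment at most $1/k$. The norm $\|V(\hat w)\|$ exceeds that of the best candidate by at most twice this error. Therefore
$$\mathbb E\|V(\hat w)\|^2\le\frac{2\cdot513+8}{k}\le C\,\frac{\log P}{\log P+\log T}.$$

### B.2. Lower bound

We may take $d=\lceil C\log T\rceil$, since further coordinates can carry weight decay alone. Let $S$ be a map from Lemma 1.

**Damping.** Choose a smooth $\psi$ with $\psi(s)=s$ on $[0,2]$ and $\psi=0$ on $[20,\infty)$, such that $0\le\psi(s)\le\min\{s,3\}$ and $-\frac12\le\psi'\le1$. Put
$$\Pi(w)=\psi(\|w\|)\frac{w}{\|w\|},\qquad \alpha=\frac1{4C_0},\qquad \tilde S=(1-\alpha)\Pi+\alpha S,$$
with $\Pi(0)=0$. Then $\|\tilde S\|\le3$. The Jacobian of $\Pi$ is symmetric with eigenvalues in $[-\frac12,1]$, so $w-\tilde S(w)$ is $\frac74$-Lipschitz. Moreover,
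$$\|w-\tilde S(w)\|\ge\alpha\|w-S(w)\|. \tag{3}$$
For $\|w\|\le2$ this is an equality. For $\|w\|>2$ it follows from $S(w)=0$ and $\psi(s)\le s$.

**Tokens.** A token $x$ consists of independent standard Gaussian vectors $Z_{n,m}\in\mathbb R^{d+1}$. Let $\bar Z_n$ be their average over $m$. For a unit vector $u$, put
$$Y_A=\sum_n\sum_{m\in A_n}(Z_{n,m}-\bar Z_n),\qquad G^2=\mathbb E\max_A\|Y_A\|^2,\qquad \mu=\mathbb E\max_A\langle Y_A,u\rangle .$$
The value $\mu$ does not depend on $u$. The maximizing route $A(u)$ is the top-$K$ route for the scores $\langle Z_{n,m},u\rangle$. The components of $Z_{n,m}$ orthogonal to $u$ are centered and independent of all these scores. Hence
$$\mathbb E\,Y_{A(u)}=\mu u. \tag{4}$$

Let $q=\min\{K,M-K\}$. Each $Y_A$ is centered Gaussian with covariance $\nu I$, where $\nu=NK(1-K/M)\le Nq$. Since $\mathbb E\,e^{\|Y_A\|^2/(4\nu)}=2^{(d+1)/2}$, Jensen's inequality gives
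$$G^2\le4Nq(\log P+d).$$

Next, $\mu/N$ is the expected sum of the $K$ largest of $M$ independent standard normals. By symmetry, it equals the expected sum of the $q$ largest. That sum is at least the sum of the maxima of $q$ disjoint groups of size $\lfloor M/q\rfloor\ge2$. The maximum of $s\ge2$ independent standard normals has mean at least $c\sqrt{\log s}$. Using $\log P\le Nq\log(eM/q)$, we get
$$\mu^2\ge cN^2q^2\log(eM/q)\ge cNq\log P .$$
Thus $b=\mu/(8G)$ satisfies
$$b^2\ge c\,\frac{\log P}{\log P+d}. \tag{5}$$

**The model.** Define the smooth unit vector
$$u(w)=\Big(\tfrac14\tilde S(w/b),\ \sqrt{1-\tfrac1{16}\|\tilde S(w/b)\|^2}\Big).$$
Take the read-out model with $\lambda=1$ and
$$g_{n,m}=\beta_x\langle Z_{n,m},u(w)\rangle,\qquad E_{n,m}=-\frac K{2G}\big\langle Z_{n,m}-\bar Z_n,\,(w,0)\big\rangle .$$
The scale $\beta_x>0$ is chosen below and does not affect the routing. By symmetry, each expert is active with probability $K/M$.

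If the weights $\pi_{n,m}$ were exactly $1/K$, the loss would be the linear function $\ell_0=-\langle Y_A,(w,0)\rangle/(2G)$. By (4), the mean gradient would then be
$$V_0(w)=w-b\,\tilde S(w/b),$$
which is $\frac74$-Lipschitz.

**The softmax error.** We have $\ell-\ell_0=\sum_n\sum_{m\in A_n}(\pi_{n,m}-\frac1K)E_{n,m}$. The experts are linear in $w$, and $u$ is constant for $\|w\|\ge20b$. The first two derivatives of $u$ are bounded uniformly over the family. So for $\beta_x\le1$, the product rule gives
$$\sup_{w,A}\Big(\|\nabla(\ell-\ell_0)\|+\|\nabla^2(\ell-\ell_0)\|\Big)\le C'\beta_x(1+\|x\|)^3,$$
where $C'\ge1$ depends only on $N,M,K,d$. For $0<\tau\le\frac12$, choose $\beta_x=\tau/(C'(1+\|x\|)^3)$. Then
$$\|\nabla^2f-I\|\le\tau,\qquad \Big(\mathbb E\sup_{w,A}\|\nabla\ell\|^2\Big)^{1/2}\le\tfrac12+\tau\le1,\qquad \|V-V_0\|\le\tau .$$

Between $w$ and $w'$, a given pair of scores changes order with probability $\angle(u(w),u(w'))/\pi\le\|u(w)-u(w')\|$. Hence the route changes with probability at most $NM^2L_u\|w-w'\|$, where $L_u$ is a Lipschitz constant for $u$ valid over the whole family. It follows that $V-V_0$ is $\tau(1+2NM^2L_u)$-Lipschitz.

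Choose $\tau$ so that this constant is at most $\frac14$ and $\tau\le\alpha b/80$. Then Assumption 1 holds.

**Conclusion.** The token law, $b$ and $\beta_x$ do not depend on the member of the family. So a local query to the model at $w$ can be answered by one local query to $(a_j,\varphi_j)$ at $w/b$. By Lemma 1 and (3), some member gives
$$\|V(\hat w)\|\ge\frac{\alpha b}{40}-\tau\ge\frac{\alpha b}{80}$$
with probability at least $1/2$. Combining this with (5) proves the lower bound. ∎

## C. Proof of Theorem 2

### C.1. Upper bound

Let $F$ be the expected regularized loss with every layer dense. We first show that
$$\|V-\nabla F\|\le18\,\theta. \tag{6}$$
This is trivial for $K=M$. Otherwise fix $w$ and $x$, and let $A=A(w,x)$. Pass from the dense model to the route $A$ by sparsifying layers $1,\dots,N$ in that order.

When layer $n$ is sparsified, the earlier layers already follow $A$. So $A_n$ holds the $K$ largest current scores, and the total dense weight $\omega$ of the other experts is at most $1-K/M$.

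Let $y$ and $y'$ be the softmax averages of the expert outputs over $A_n$ and over its complement. The dense output is $y+\Delta$, where $\Delta=\omega(y'-y)$. Differentiating with the sets fixed gives
$$\|y\|,\|y'\|\le1,\qquad\|Dy\|,\|Dy'\|\le3,\qquad\|\nabla\omega\|\le2\omega .$$
Hence $\|\Delta\|\le2\omega$ and $\|D\Delta\|\le10\omega$. By item 3 of Assumption 2 and the chain rule, sparsifying layer $n$ changes the gradient by at most
$$(1+\|Dy\|)\|\Delta\|+\|D\Delta\|\le18\omega.$$
The total change over all layers is also at most $2$, by item 1. This proves (6).

The function $F$ is $2$-smooth, and $F(0)-\inf F\le2$. A top-$K$ token gradient has mean $V$ and variance at most $1$. Also,
$$\langle\nabla F,V\rangle\ge\tfrac12\|V\|^2-\tfrac12\|V-\nabla F\|^2.$$
So SGD from $0$ with step $\eta=1/(4\sqrt T)$ satisfies
$$\begin{aligned}\mathbb E[F(w^{t+1})\mid w^t]-F(w^t)&\le-\eta\langle\nabla F(w^t),V(w^t)\rangle+\eta^2(\|V(w^t)\|^2+1)\\&\le-\tfrac\eta4\|V(w^t)\|^2+162\,\eta\theta^2+\eta^2 .\end{aligned}$$
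Summing over $t<T$ shows that a uniformly random iterate has error at most
$$\frac8{\eta T}+4\eta+648\theta^2=\frac{33}{\sqrt T}+648\theta^2.$$

### C.2. Lower bound

Assume $K<M$, and take $(a_j,\varphi_j)$ from Lemma 1. Put $q=\min\{K,M-K\}$, $\kappa=c_1\theta$ and $\lambda=\kappa/6$, where $c_1$ is a small absolute constant.

**The model.** A token consists of three independent uniform variables: an index $j\in\{1,\dots,6\}$, a threshold $U\in(0,1)$, and a cyclic shift of the expert labels. The shift makes every load exactly $K/M$. Put $s=(a_j(w)-U)/C_0\in[-1,1]$. Every layer of the read-out model has the following four groups of experts.

| Group | Size | Score | Output |
|---|---|---|---|
| $I_1$ | $q$ | $s$ | $-\dfrac{\kappa K}{Nq}\Big(\dfrac qK+\big(1-\dfrac qK\big)e^{2-s}\Big)\varphi_j(w)$ |
| $I_2$ | $q$ | $0$ | $0$ |
| $I_3$ | $K-q$ | $2$ | $0$ |
| $I_4$ | $M-K-q$ | $-2$ | $0$ |

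If $U>a_j(w)$, every layer selects $I_2\cup I_3$. The loss $\ell$ of that route is identically $0$.

If $U<a_j(w)$, every layer selects $I_1\cup I_3$. On that route, $I_1$ has total weight
$$\frac{q/K}{q/K+(1-q/K)e^{2-s}},$$
so $\ell$ is identically $-\kappa\varphi_j$. Averaging over tokens gives
$$V(w)=\lambda w-\frac\kappa6\sum_{j=1}^6a_j(w)\nabla\varphi_j(w)=\lambda\big(w-S(w)\big). \tag{7}$$

**Checking Assumption 2.** The score gradients have norm at most $1$. Since $q/K\ge1-K/M$, we have $\kappa K/(Nq)\le c_1$. So the expert outputs and their gradients have norm at most $Cc_1$.

On any active set of size at least $K$, let $\pi_1(s)$ be the total weight of the experts from $I_1$. Then $\pi_1\le e^3q/K$. Also $\pi_1'=\pi_1(1-\pi_1)$, so $|\pi_1'|,|\pi_1''|\le\pi_1$. Each layer output and its first two derivatives in $w$ are therefore bounded by $C\kappa/N$.

We have $\ell=\sum_ny_n$ and $\ell_n(w,y)=y+\sum_{n'\ne n}y_{n'}(w)$. Hence items 1–3 hold when $c_1$ is small. By (7), $V$ is $\lambda(1+C_0)$-Lipschitz, and this constant is at most $1$ for small $c_1$.

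**Conclusion.** A local query to the model is answered by one local query to $(a_j,\varphi_j)$. Lemma 1 and (7) give
$$\mathrm{Err}_T\ge\tfrac12(\lambda/40)^2=c\,\theta^2.$$

**Finite data.** Restrict $U$ to the midpoints of $D_0=\lceil480C_0\rceil$ equal subintervals of $(0,1)$. This leaves $6D_0M=O(M)$ tokens. Under any rule for ties, each coefficient $a_j$ in (7) is replaced by a fraction within $1/D_0$ of it, provided the tied groups $I_1,I_2$ are selected whole; we break ties by always selecting $I_2$. So $V$ changes by at most $6\lambda C_0/D_0\le\lambda/80$, and the lower bound persists.

Near the fixed point $v$ from item 2 of Lemma 1, each $a_j$ is $0$ or $1$. The routing is therefore constant there, and $V(w)=\lambda(w-v)$. Thus $v$ is a strict local minimum of the training loss. ∎

## D. Proof of Corollary 1

Fix $K<M$. Then $2\le T_M\le T_K\le T_1$, so both theorems apply with $T=T_K$.

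Under Assumption 1, we have $P\ge M\ge2$. We also have $T_K\le M(T_M+1)$, because $r_0(M)\le Mr_0(K)$. By Theorem 1, the sparse error is at least
$$\frac{c\log M}{2\log M+\log(T_M+1)}\ge\frac{c'}{\log(T_M+1)}.$$
This exceeds the dense bound $512/T_M$ once $T_M\ge C$.

Under Assumption 2, we have $\theta\ge\min\{1,N/M\}$. By Theorem 2, the sparse error is at least $c\min\{1,N/M\}^2$. This exceeds the dense bound $33/\sqrt{T_M}$ once $T_M\ge C\max\{1,M/N\}^4$. ∎
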